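# Undecidability of Guiding a Prescribed Set of Initial Conditions to a Circle in Dimensions Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guiding vector field steers trajectories towards a desired path and then along it. If the path is a circle in $\mathbb R^n$, $n\ge3$, convergence cannot be global: every sphere enclosing the circle contains an initial condition whose trajectory fails to converge. In this paper, we ask how far this obstruction can be extended. We call a compact set *capturable* if it lies in the domain of attraction of the circle for some locally Lipschitz vector field having the circle as an asymptotically stable periodic orbit. We first characterize capturable sets topologically. We then show that, for $n\ge4$ and $(n,d)\neq(6,3)$, capturability of compact semialgebraic sets of dimension at most $d$ is algorithmically decidable if and only if $2d<n$. For every $n\ge4$, the problem is also undecidable for a family of mutually homeomorphic sets, and for smooth algebraic hypersurfaces enclosing the circle. Finally, for $n\ge 4$, no computable function of the equation of a capturable hypersurface bounds the time that the best vector field of Lipschitz constant one needs to bring it close to the circle.

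## I. Introduction

In vector-field guided path following, one designs a vector field whose integral curves approach a given geometric path and then travel along it [2], [3]. For closed paths, topology limits what any design can achieve. Yao, Lin, Anderson and Cao [1] show that the domain of attraction of an asymptotically stable closed path is homotopy equivalent to a circle. They also show that in $\mathbb R^n$, $n\ge3$, a non-path-converging trajectory starts from the boundary of every ball containing the path in its interior [1, Theorem 4].

The domain of attraction is in fact homeomorphic to $\mathbb S^1\times\mathbb R^{n-1}$ [4], [5]. More recently, Anikushin [6, Theorem 3.5] located a non-converging point in every compact set that contains the path and has trivial first Čech cohomology.

The results on spheres and on cohomology identify sets of initial conditions on which *every* design fails. A designer who is given an operating region would like to know all such sets. This raises a question: *is there a complete test for whether a given compact set of initial conditions can be guided to the path?* We show that for $n\ge4$ there is no algorithmic test, even when the path is a round circle and there are no obstacles.

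### A. Contributions

The first contribution is an elementary characterization of capturable sets (Theorem 1). It shows that the guiding vector fields of [1] capture every set that any locally Lipschitz field captures.

The second and main contribution locates the boundary of decidability (Theorem 5). Let $n\ge4$. A semialgebraic set of dimension less than $n/2$ that contains the circle is capturable exactly when it retracts onto the circle (Theorem 2). In dimension $\lceil n/2\rceil$, with $n\geq 7$, the problem encodes Hilbert's tenth problem (Theorem 3). A second construction, of dimension $n-2$, encodes the word problem for every $n\ge4$ (Theorem 4). Its sets are all homeomorphic by maps fixing the circle, so no topological invariant of the pair formed by the set and the path determines capturability. For $n\ge 4$, only three-dimensional sets in $\mathbb R^6$ are left open.

The third contribution concerns enclosing hypersurfaces, as in [1, Theorem 4]. For $n\ge4$ their capturability is undecidable, and the optimal convergence time has no computable bound (Theorem 6).

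Stability of a *given* polynomial vector field was recently shown to be undecidable [7], [8]. Here the field may be chosen freely, and the difficulty lies in the position of the initial set. The closest topological precedent is the unsolvability of the unknotting problem for $(n-2)$-spheres in $\mathbb R^n$, $n\ge5$ [9]; see [10] for surfaces in dimension four. We use no unknotting problem, and the sets in Theorem 3 have simply connected complements.

Several ideas are borrowed. Theorem 2 lies in the classical range of piecewise linear engulfing [11]; we give a direct smooth proof. Hilbert's tenth problem was applied to extension of maps in [12], and reading quadratic equations from Laurent polynomials modulo $(t-1)^3$ is a device of Dong [13]. Theorem 4 uses Mihailova's subgroup [14] and a count in the style of Nielsen coincidence theory. Deducing non-computable geometric bounds from undecidability follows Nabutovsky [15].

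### B. Paper structure

Section II characterizes capturable sets, and Section III treats sets of low dimension. Sections IV and V give the two undecidable families. Section VI deals with hypersurfaces and convergence time.

### C. Preliminaries

We write $\mathbb S^n=\mathbb R^n\cup\{\infty\}$. For an open set $W\subseteq\mathbb R^n$, $\mathrm{Diff}_c(W)$ is the group of diffeomorphisms with compact support in $W$. General position and isotopy extension [16], [17] are used freely. A semialgebraic set is given to an algorithm as a Boolean combination of polynomial inequalities with integer coefficients. We need the following facts.

- **F1** [18]. The first-order theory of the real field is decidable, has effective quantifier elimination, and coincides with that of the real algebraic numbers. Compact semialgebraic pairs can be triangulated algorithmically. A $C^2$ semialgebraic function has finitely many critical values.
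- **F2** [19]. Every closed semialgebraic subset of $\mathbb R^n$ is the zero set of a $C^2$ semialgebraic function.
- **F3** [20]. No algorithm decides whether an integer polynomial has an integer zero.
- **F4** [21]. Some finitely presented group has an unsolvable word problem. The base group of an HNN extension embeds in the extension.

## II. Guiding vector fields and capturable sets

Throughout, $n\ge3$. The desired path and its axis are
$$\mathcal P=\{x_1^2+x_2^2=1,\ x_3=\dots=x_n=0\},\qquad \Lambda=\{x_1=x_2=0\}.$$
We also put $\mathcal N=\{x:\operatorname{dist}(x,\mathcal P)<1/2\}$. The set $\mathbb R^n\setminus\mathcal N$ is connected.

**Definition 1.** A vector field on $\mathbb R^n$ is *admissible* if it is locally Lipschitz and $\mathcal P$ is an asymptotically stable periodic orbit of it. Its flow is denoted by $\Psi^t$. A compact set $X$ is *capturable* if it lies in the domain of attraction of $\mathcal P$ for some admissible field.

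Clearly $X$ is capturable if and only if $X\cup\mathcal P$ is. The guiding vector field of [1], with surface functions $\phi_i$ and gains $k_i>0$, is
$$\chi=\wedge(\nabla\phi_1,\dots,\nabla\phi_{n-1})-\sum_{i=1}^{n-1}k_i\phi_i\nabla\phi_i, \tag{1}$$
where $\wedge$ is the generalized cross product.

**Definition 2.** A *meridian* is the boundary of a smoothly embedded $(n-1)$-disc in $\mathbb S^n$ that meets $\mathcal P$ in exactly one point, transversally and in its interior.

A meridian has linking number $\pm1$ with $\mathcal P$. One example is $\Lambda\cup\{\infty\}$.

**Lemma 1.** *Every meridian is the image of $\Lambda\cup\{\infty\}$ under a diffeomorphism of $\mathbb S^n$ that preserves $\mathcal P$.*

*Proof.* After a rotation, the disc meets $\mathcal P$ at a prescribed point. Take a chart there in which $\mathcal P$ is $\mathbb R\times\{0\}$, and parametrize the disc near this point by $(j_1,j_2)$. By transversality, $j_2$ is a local diffeomorphism.

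Shrink the disc, scale $j_1$ to zero, deform $j_2$ to its linear part, and deform that to a multiple of an orthogonal map. This isotopes the boundary, in $\mathbb S^n\setminus\mathcal P$, to a fixed small sphere. Isotopy extension gives the claim. ∎

**Theorem 1 (Characterization).** *For a compact set $X\subseteq\mathbb R^n$ containing $\mathcal P$, the following are equivalent.*

*(a) $X$ is capturable.*

*(b) The component of $\mathbb S^n\setminus X$ containing $\infty$ contains a meridian.*

*(c) Some diffeomorphism $\Phi$ of $\mathbb R^n$ satisfies $\Phi(\mathcal P)=\mathcal P$ and $\Phi(X)\cap\Lambda=\emptyset$.*

*(d) For any positive gains, $X$ is captured by a smooth admissible field (1) with exactly one singular point and with $(\phi_1,\dots,\phi_{n-1})$ radially unbounded.*

*If $n\ge4$, the condition $\Phi(\mathcal P)=\mathcal P$ in (c) can be replaced by the condition that $\Phi(\mathcal P)$ winds once around $\Lambda$.*

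*Proof.* (a)⇒(b). By compactness and asymptotic stability, $\Psi^T(X)\subseteq\mathcal N$ for some $T$. Cut the field off outside a neighborhood of $\Psi^{[0,T]}(X)$, and approximate it uniformly by a smooth compactly supported field. Subtracting an extension of the small normal component along $\mathcal P$ makes the approximation tangent to $\mathcal P$.

By Gronwall's inequality, the time-$T$ map $\Phi$ of a close approximation satisfies $\Phi(X)\subseteq\mathcal N$. It preserves $\mathcal P$ and extends to $\mathbb S^n$. The connected set $\Phi^{-1}(\mathbb S^n\setminus\mathcal N)$ misses $X$ and contains the meridian $\Phi^{-1}(\Lambda\cup\{\infty\})$, which passes through $\infty$.

(b)⇒(c). By Lemma 1, write the meridian as $\Xi(\Lambda\cup\{\infty\})$. After composing with a diffeomorphism supported in the given component, we have $\Xi(\infty)=\infty$. Take $\Phi=\Xi^{-1}$.

(c)⇒(d). For $\epsilon>0$, put
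$$\phi_1=\log\frac{\Phi_1^2+\Phi_2^2+\epsilon}{1+\epsilon},\qquad \phi_i=\Phi_{i+1}\quad(2\le i\le n-1).$$
The function $V=\sum k_i\phi_i^2$ is proper, vanishes exactly on $\mathcal P$, and satisfies $\dot V=-\frac12\|\nabla V\|^2$ along (1). Its only critical point off $\mathcal P$ is $o=\Phi^{-1}(0)$. The first term of (1) is orthogonal to the second, vanishes at $o$, and is non-zero on $\mathcal P$. Hence $o$ is the only singular point, and the field is admissible.

As $\epsilon\to0$, $V(o)\to\infty$, whereas $V$ stays bounded on $X$. For small $\epsilon$, LaSalle's principle shows that $X$ is captured.

(d)⇒(a) is immediate. The last statement holds because, for $n\ge4$, homotopic smooth embedded circles in $\mathbb R^n\setminus\Lambda$ are related by a compactly supported isotopy of that set. ∎

*Remark 1.* The outside of a sphere enclosing $\mathcal P$ is a ball in $\mathbb S^n\setminus\mathcal P$, so it contains no meridian. This recovers [1, Theorem 4]. On the other hand, there are arbitrarily small meridians near every point of $\mathcal P$, so every proper closed subset of that sphere is capturable.

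## III. Initial sets of low dimension

**Lemma 2 (From homotopy to diffeomorphism).** *Let $W\subseteq\mathbb R^n$ be open, and let $A\subseteq W$ be compact and semialgebraic with $2\dim A<n$. Suppose the inclusion of $A$ is homotopic in $W$ to a map $g:A\to W\setminus\Lambda$. Then some $\Phi\in\mathrm{Diff}_c(W)$ maps $A$ into $W\setminus\Lambda$, with $\Phi|_A$ homotopic to $g$ in $W\setminus\Lambda$.*

*Proof.* Call a continuous map $h:A\to W$ *good* if, for some $\Phi\in\mathrm{Diff}_c(W)$, the map $\Phi\circ h$ takes values in $W\setminus\Lambda$ and is homotopic there to $g$. The good maps form a uniformly open set that contains $g$ and is invariant under $\mathrm{Diff}_c(W)$. We must show that the inclusion is good.

**Step 1 (change one coordinate).** Let $h,h'$ differ only in the $i$-th coordinate, and let $\pi:A\to\mathbb R^{n-1}$ consist of their other coordinates. Assume that all segments $[h(x),h'(x)]$ lie in $W$. Assume also that the set $F$ of points sharing their $\pi$-value with another point is finite. We claim that if $h$ is good, so is $h'$.

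Take $\Phi$ for $h$. Since $\Lambda$ has codimension two, after a small perturbation $\Phi$ maps the segments with $x\in F$ off $\Lambda$. The same then holds for $x$ in a neighborhood of $F$. Let $\beta:A\to[0,1]$ be continuous, supported in this neighborhood, and equal to $1$ on $F$. The linear homotopy shows that $h''=h+\beta(h'-h)$ is good.

The $i$-th coordinate of $h'-h''$ vanishes on $F$. It therefore equals $u\circ\pi$ for a continuous function $u$ on the compact set $\pi(A)$. Approximate $u$ within $\epsilon$ by a smooth function $\tilde u$ of the coordinates other than $x_i$. Let $\psi$ be a smooth function with compact support in $W$, equal to $1$ near the union of all the segments.

For small $\epsilon$, the time-one map $\Theta$ of the field $-\psi\tilde u\,\partial/\partial x_i$ satisfies $\|\Theta\circ h'-h''\|\le\epsilon$. Thus $\Theta\circ h'$ is good, and so is $h'$.

**Step 2 (discretize the homotopy).** Choose polynomial maps $p_0,\dots,p_N$ such that $p_0|_A$ is good and $p_N=\mathrm{id}$. Choose them so that the coordinate box with opposite corners $p_j(x)$ and $p_{j+1}(x)$ lies in $W$ for all $j$ and all $x\in A$. Add a small linear map $L_j$ to each $p_j$, and pass from $p_j+L_j$ to $p_{j+1}+L_{j+1}$ one coordinate at a time.

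In each move, $\pi$ is a fixed polynomial map plus a linear map $L:\mathbb R^n\to\mathbb R^{n-1}$ whose rows come from $L_j$ and $L_{j+1}$. For $x\ne x'$, the condition $\pi(x)=\pi(x')$ confines $L$ to an affine subspace of codimension $n-1$. As $2\dim A\le n-1$, the semialgebraic set of such triples $(x,x',L)$ has dimension at most that of the space of all $L$. Its fiber over almost every $L$ is therefore finite.

For generic $L_0,\dots,L_N$, Step 1 applies to every move, so $(\mathrm{id}+L_N)|_A$ is good. For small $L_N$, this map is the restriction of an element of $\mathrm{Diff}_c(W)$. Hence the inclusion is good. ∎

**Theorem 2 (Retraction test).** *Every capturable set $X\supseteq\mathcal P$ retracts onto $\mathcal P$. The converse holds if $n\ge4$ and $X$ is compact and semialgebraic with $2\dim X<n$.*

*Proof.* Compose the map $\Phi$ of Theorem 1(c) with the natural retraction $\mathbb R^n\setminus\Lambda\to\mathcal P$, and then with $(\Phi|_{\mathcal P})^{-1}$. This retracts $X$ onto $\mathcal P$. Conversely, apply Lemma 2 with $W=\mathbb R^n$ and $g$ a retraction, and use the last statement of Theorem 1. ∎

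*Example 1 (Failure at half the dimension).* Take two round 3-spheres in $\mathbb R^6\setminus\mathcal P$ that meet transversally in exactly two points. Form a loop that runs from one point to the other in the first sphere and returns in the second. Join this loop to $\mathcal P$ by an annulus in general position. The union $X$ retracts onto $\mathcal P$, because $\mathcal P$ generates $H_1(X)\cong\mathbb Z$.

If Theorem 1(c) held, the image of the loop would wind once around $\Lambda$. Suitable lifts of the two spheres to the universal cover $\mathbb R^6$ of $\mathbb R^6\setminus\Lambda$ would then meet transversally in exactly one point, which is impossible. So $X$ is not capturable.

## IV. Initial sets that encode Diophantine equations

A capturing field assigns a winding number to every loop in $X$. We now construct sets that force these numbers to satisfy prescribed equations. Consider integer quadratic forms
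$$Q_j(\theta)=\sum_{i,l=0}^{N}c_{jil}\,\theta_i\theta_l,\qquad j=1,\dots,M,$$
and the system
$$Q_1(\theta)=\dots=Q_M(\theta)=0,\qquad\theta_0=1,\qquad\theta\in\mathbb Z^{N+1}. \tag{2}$$
Any Diophantine equation takes this form after introducing variables for intermediate products and homogenizing. By F3, solvability of (2) is undecidable.

**Theorem 3 (Diophantine initial sets).** *Let $n\ge7$. From a system (2) one can compute a compact semialgebraic set $X\subseteq\mathbb R^n$ of dimension $\lceil n/2\rceil$ that is capturable if and only if (2) has a solution.*

*Proof.* Write $n=m$ or $n=m+1$, where $m=2a+1$ and $a\ge3$. Then $\lceil n/2\rceil=a+1$.

**Step 1 (an abstract complex).** Let $A'$ be a wedge of circles $y_0,\dots,y_N$ and $(a-1)$-spheres $\sigma_0,\dots,\sigma_M$. The group $\pi_{a-1}(A')$ is the free module on the $\sigma_j$ over the group ring of $\pi_1(A')$. For $j=1,\dots,M$, attach an $a$-cell along
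$$\Big(\sum_{i,l}c_{jil}(y_i-1)(y_l-1)\Big)\sigma_0-(y_0-1)^2\sigma_j. \tag{3}$$
These classes have explicit piecewise linear representatives, namely sums of spheres joined to the base point along loops. Using simplicial mapping cones, we compute an $a$-dimensional simplicial complex $A\supseteq A'$ of the resulting homotopy type.

**Step 2 (place it in $\mathbb R^m$).** Let $D\subseteq\mathbb R^m$ be the open unit ball centered at $(4,0,\dots,0)$. Let $B$ be a round $(a+1)$-sphere of radius $1/2$ with the same center, and put
$$W=\{x_m>-1\}\setminus B.$$
The inclusion $D\setminus B\to W$ is a homotopy equivalence, and $W\simeq\mathbb S^{a-1}\vee\mathbb S^{m-1}$. In particular, $W$ is simply connected, and linking number with $B$ identifies $\pi_{a-1}(W)$ with $\mathbb Z$.

Map $A'$ into $W$ so that $y_0$ parametrizes the square $|x_1|+|x_2|=1$ in the plane of $\mathcal P$, and so that
$$\operatorname{lk}(\sigma_0,B)=1,\qquad\operatorname{lk}(\sigma_j,B)=0\quad(j\ge1). \tag{4}$$
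The classes (3) vanish in the simply connected space $W$, so the map extends to $A$. Since $m=2a+1$, general position makes it a piecewise linear embedding with rational vertices, unchanged on $y_0$. Such an embedding can be found by enumeration, as all these conditions can be checked.

Now apply a fixed semialgebraic homeomorphism that acts radially on $(x_1,x_2)$, takes the square to $\mathcal P$, and is the identity where $|x_1|+|x_2|\ge2$. We obtain a semialgebraic copy $A\subseteq W$ with $y_0=\mathcal P$ that satisfies (4).

**Step 3 (define $X$).** If $n=m$, put $X=A\cup B$. If $n=m+1$, we spin $A$ but leave $B$ in place. For $x_m\ge-1$ and $\alpha\in\mathbb S^1$, let
$$s(x,\alpha)=\big(x_1,\dots,x_{m-1},\,-1+(x_m+1)\cos\alpha,\,(x_m+1)\sin\alpha\big).$$
Let $J\subseteq\mathbb R^m$ be the segment from $(1,0,\dots,0)$ to $(1,0,\dots,0,-1)$, and put
$$X=s\big((A\cup J)\times\mathbb S^1\big)\cup\big(B\times\{0\}\big).$$
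In both cases $X\supseteq\mathcal P$ and $\dim X=a+1$.

**Step 4 (capturability gives a solution).** Suppose first that $n=m$. By Theorem 1(c), we may regard $X$ as a subset of $\mathbb R^n\setminus\Lambda$. Linking numbers change at most by a common sign. Let $\theta_i$ be the winding number of $y_i$ around $\Lambda$, so that $\theta_0=\pm1$.

The universal cover of $\mathbb R^n\setminus\Lambda$ is $\mathbb R^n$. Let $t$ generate its deck group, and let $\tilde A$ be the preimage of $A$. The sphere $B$ lifts, and a lift bounds a compact chain $C$. For $z\in H_{a-1}(\tilde A)$, define
$$\lambda(z)=\sum_{r\in\mathbb Z}(z\cdot t^rC)\,t^r\in\mathbb Z[t^{\pm1}].$$
The intersection numbers are well defined because $\tilde A$ misses every lift of $B$. Only finitely many are non-zero. The map $\lambda$ is $\mathbb Z[t^{\pm1}]$-linear. Its value at $t=1$ is, up to a fixed sign, the linking number of the projection of $z$ with $B$.

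Let $\lambda_j$ be the value of $\lambda$ on the lift of $\sigma_j$ at a fixed lift of the base point. Lifts of the attaching maps (3) bound in $\tilde A$, so
$$\sum_{i,l}c_{jil}(t^{\theta_i}-1)(t^{\theta_l}-1)\,\lambda_0=(t^{\theta_0}-1)^2\lambda_j. \tag{5}$$
Divide by $(t-1)^2$ and set $t=1$. This gives $Q_j(\theta)\lambda_0(1)=\lambda_j(1)$, and (4) yields $Q_j(\theta)=0$. Hence $\theta$ or $-\theta$ solves (2).

Suppose next that $n=m+1$. The spinning circle bounds the disc $s(J\times\mathbb S^1)\subseteq X$, so its winding number is zero. The preimage of $s(A\times\mathbb S^1)$ in the cover is therefore $\tilde A\times\mathbb S^1$. Define $\lambda(z)$ using the cycle $z\times\mathbb S^1$.

Spinning a chain in $\{x_m>-1\}$ bounded by $\sigma_j$ shows that $s(\sigma_j\times\mathbb S^1)$ and $B\times\{0\}$ have linking number $\pm\operatorname{lk}(\sigma_j,B)$. The argument above now applies unchanged.

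**Step 5 (a solution gives capturability).** Let $\theta$ solve (2). Put $\lambda_0=1$ and define $\lambda_j$ by (5). Each $\lambda_j$ with $j\geq1$ is a Laurent polynomial, and $\lambda_j(1)=Q_j(\theta)=0$.

Work in $\mathbb R^m$, with a base point in $D\setminus B$. Choose a loop $\tau$ in $W\setminus\Lambda$ that winds once around $\Lambda$. Choose $b\in\pi_{a-1}(W\setminus\Lambda)$ with linking number $1$ with $B$. Let $t$ act on this group through $\tau$. Define $g:A'\to W\setminus\Lambda$ by
$$y_i\mapsto\tau^{\theta_i},\qquad\sigma_j\mapsto\lambda_jb.$$
By (5), $g$ kills the classes (3), so it extends to $A$.

The spheres $g(\sigma_j)$ have the linking numbers (4). Thus $g|_{A'}$ is homotopic in $W$ to the inclusion. The obstruction to extending this homotopy over an $a$-cell lies in $\pi_a(W)$. Since $D\setminus B\subseteq W\setminus\Lambda$, the map $\pi_a(W\setminus\Lambda)\to\pi_a(W)$ is onto. We can therefore cancel each obstruction by altering $g$ inside the cell.

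Lemma 2 now gives $\Phi\in\mathrm{Diff}_c(W)$ such that $\Phi(A)$ misses $\Lambda$ and $\Phi(\mathcal P)$ winds once around it. Also, $\Phi(B)=B$ misses $\Lambda$. If $n=m$, Theorem 1 finishes the proof.

If $n=m+1$, perturb $\Phi$ so that the arc $\Phi(J)$ misses $\Lambda$ too. The map $s(x,\alpha)\mapsto s(\Phi(x),\alpha)$ is a diffeomorphism of $\mathbb R^n$, because $\Phi$ is the identity near $\{x_m=-1\}$. Since $s$ preserves the first two coordinates, this map moves $X$ off the axis, and the image of $\mathcal P$ winds once around it. Theorem 1 applies again. ∎

## V. Initial sets that encode the word problem

The preceding proof needs $W$ to be simply connected, which requires $a\ge3$. We now give a different construction, valid for every $n\ge4$.

**Lemma 3.** *There are a finitely presented group $G$ and a computable sequence of words $w$ for which it is undecidable whether $w=1$ in $G$. Whenever one of these words is non-trivial in $G$, some homomorphism $G\to\hat G$ sends it to a central element $c\ne1$ of $\hat G$.*

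*Proof.* Take $H$ with unsolvable word problem (F4), and let $G=H*\langle b\rangle$. For a word $v$ in the generators of $H$, put $w=bvb^{-1}v^{-1}$. If $v=1$, then $w=1$.

Otherwise, let $\langle c\rangle$ be cyclic of the same order as $v$. Let $\hat G$ be the HNN extension of $H\times\langle c\rangle$ in which $b$ induces the automorphism $v\mapsto vc$, $c\mapsto c$ of $\langle v\rangle\times\langle c\rangle$. Then $w$ maps to $c$, which is central, and non-trivial by F4. ∎

**Theorem 4 (Homeomorphic initial sets).** *Let $n\ge4$. From each word $w$ of Lemma 3 one can compute a compact semialgebraic set $X_w\supseteq\mathcal P$ of dimension $n-2$ with the following properties.*

*(a) If $w=1$, then $X_w$ is capturable.*

*(b) If $w\ne1$, no continuous map $\mathbb S^{n-2}\to\mathbb S^n\setminus X_w$ has linking number $\pm1$ with $\mathcal P$. In particular, $X_w$ is not capturable.*

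*(c) All the sets $X_w$ are homeomorphic by maps that fix $\mathcal P$ pointwise.*

### A. Construction

Write $G=\langle s_1,\dots,s_p\mid r_1,\dots,r_l\rangle$, and let $F$ be the free group on the $s_i$. List the pairs $(s_i,s_i)$ and $(r_i,1)$ as $(u_j,u_j')$, $j=1,\dots,N$. They generate Mihailova's subgroup
$$\mathcal M=\{(u,u')\in F\times F:\ u=u'\text{ in }G\}.$$
Indeed, they generate the diagonal and all conjugates of the pairs $(r_i,1)$.

Write points of $\mathbb R^n$ as $(z,\zeta,y)\in\mathbb C\times\mathbb C\times\mathbb R^{n-4}$, and put
$$S=\mathbb C\setminus\{6,9,\dots,3N+3\},\qquad E=\mathbb C\setminus\{\pm3,\pm4,\dots,\pm(p+2)\}.$$
Let $E_-$ and $E_+$ be the parts of $E$ in the open left and right half-planes. Identify $\pi_1(E_-,-1)$ with $F$, and identify $\pi_1(E_+,1)$ with $F$ through $\zeta\mapsto-\zeta$. For a word $u$, let $\alpha_u:[-1,1]\to E_-$ be a rational piecewise linear loop at $-1$ representing $u$.

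Define continuous semialgebraic maps $f_0:S\to E_-$ and $g_0:S\to E_+$ as follows.

- For $\operatorname{Im}z>0$, put $\varrho_j=(\operatorname{Re}z-3j-3)/\min(\operatorname{Im}z,1)$. On the region $R_j=\{|\varrho_j|\le1\}$, let $f_0=\alpha_{u_j}(\varrho_j)$ and $g_0=-\alpha_{u_j'}(\varrho_j)$.
- On the annulus $2\le|z|\le3$, let $f_0=\alpha_w(5-2|z|)$ and $g_0=1$.
- Elsewhere, let $f_0=-1$ and $g_0=1$.

The group $\pi_1(S,-7)$ has a basis whose $j$-th loop crosses $R_j$ once and avoids the annulus and the other regions. Hence
$$(f_{0*},g_{0*})\big(\pi_1(S,-7)\big)=\mathcal M. \tag{6}$$
Along the segment $\gamma_0(t)=t$, $-7\le t\le0$, the map $f_0$ reads the word $w$, and $g_0$ is constant.

Let $D_0$ and $D_1$ be the open unit discs centered at $0$ and $-7$. Put $\kappa(z)=\min\{1,\operatorname{dist}(z,D_0\cup D_1)\}$, $f=\kappa f_0$ and $g=\kappa g_0$. Both $f$ and $g$ take values in $E$ and vanish on $D_0\cup D_1$. Define
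$$Z=\{(z,f(z),0),\ (z,g(z),0):\ z\in S\setminus(D_0\cup D_1)\},$$
$$U=(S\times E\times\mathbb R^{n-4})\setminus Z.$$
Thus $Z$ consists of two sheets joined along two circles, one of which is $\mathcal P$.

The complement of $U$ in $\mathbb R^n$ is closed and semialgebraic of dimension $n-2$, so $U$ is open and connected. It contains the origin. The inversion $\iota(x)=x/\|x\|^2$ is a diffeomorphism of $\mathbb S^n$ that fixes $\mathcal P$ and sends $0$ to $\infty$. We set
$$X_w=\mathbb S^n\setminus\iota(U).$$

### B. Proof of Theorem 4

Only the graph of $f$ over the annulus depends on $w$. Matching the points of these graphs that have the same $z$, and fixing all other points, proves (c).

*Proof of (a).* By Theorem 1, it suffices to find a meridian in $U$.

**Step 1 (choose an arc).** Since $w=1$, (6) gives a loop $\ell$ at $-7$ with image $(w^{-1},1)$. Let $B_0$ and $B_1$ be the closed discs of radius $2$ about $0$ and $-7$. We may take $\ell$ smooth and disjoint from $B_0$.

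Shrink $B_1$, translate it along $\ell^{-1}$, and expand it again. Extend this motion to an isotopy of $S$ that fixes $B_0$. Its final map is the identity on $B_0\cup B_1$, and takes $\gamma_0$ to a smooth *embedded* arc $\gamma$ homotopic to $\ell\gamma_0$ with fixed endpoints.

We have $\gamma(t)=t$ on $I=[-7,-5]\cup[-2,0]$, and $\gamma$ meets $B_0\cup B_1$ nowhere else. The loops $f_0\circ\gamma$ and $g_0\circ\gamma$ are constant on $I$. They are null-homotopic in $E_-$ and $E_+$, respectively.

**Step 2 (straighten the sheets over the arc).** Let $O=\{|\zeta|<2\}\subseteq E$. We construct a smooth family of diffeomorphisms $\eta_t$ of $E$ such that
$$\eta_t(f(\gamma(t)))\in O,\qquad\eta_t(g(\gamma(t)))\in O\qquad(-7\le t\le0). \tag{7}$$
We describe $\eta_t$ on $E_-$, where it has compact support. The construction on $E_+$ is the same.

Choose $\delta>0$ so that the closed $3\delta$-discs about the points of $f_0\circ\gamma$ lie in $E_-$. In particular, $3\delta<1$. Take a smooth loop $b$ within $\delta$ of $f_0\circ\gamma$ and equal to $-1$ near $I$. Take a smooth null-homotopy $b_s$ of $b$ that is stationary on $I$.

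Let $\psi$ be a bump function of small support with $\psi(0)=1$. Integrate the field $\psi(\zeta-b_s(t))\,\partial_sb_s(t)$ over $0\le s\le1$. This gives diffeomorphisms $\eta_t'$ that send $b(t)$ to $-1$ and are the identity for $t\in I$. By compactness, there is $\epsilon>0$ such that every $\eta_t'$ maps the $\epsilon$-disc about $b(t)$ into $O$.

Obtain $\eta_t$ by precomposing $\eta_t'$ with a fixed radial compression centered at $b(t)$. The compression is supported in the $2\delta$-disc and takes the closed $\delta$-disc into the $\epsilon$-disc. For $t\notin I$, (7) holds because $f=f_0$ and $g=g_0$ at $\gamma(t)$. For $t\in I$, it holds because $\eta_t$ preserves $O$ and both values lie in $[-1,1]$.

**Step 3 (enclose them in a disc).** Consider
$$Y=\{(\gamma(t),\eta_t^{-1}(\zeta),y):\ -7<t<0,\ \zeta\in O,\ y\in\mathbb R^{n-4}\}.$$
This is a smoothly embedded copy of $\mathbb R^{n-1}$ in $S\times E\times\mathbb R^{n-4}$. By (7), $Y\cap Z$ is the whole part of $Z$ over $\gamma([-6,-1])$, so it is compact.

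Take a smooth closed $(n-1)$-disc in $Y$ containing $Y\cap Z$ in its interior. Its boundary lies in $U$. The disc meets $\mathcal P$ only at $(-1,0,0)$, where its tangent space is $\{x_2=0\}$. Its boundary is therefore a meridian.

*Proof of (b).* Applying $\iota$, consider a map $h=(z,\zeta,y):\mathbb S^{n-2}\to U$.

**Step 1 (express the linking number).** Perturb $h$ so that it is smooth and $0$ is a regular value of $(\zeta,y)$. For $i=0,1$, let $K_i$ be the finite set where $(\zeta,y)=0$ and $z\in D_i$. Let $\varepsilon(x)=\pm1$ be the local degree of $(\zeta,y)$ at such a point $x$. Since the disc $D_0\times\{0\}$ spans $\mathcal P$, the linking number is, up to sign,
$$\nu=\sum_{x\in K_0}\varepsilon(x).$$
As $h$ misses $Z$, the solution set of $\zeta=f(z)$, $y=0$ is exactly $K=K_0\cup K_1$. The same holds with $g$ in place of $f$.

**Step 2 (label the points).** Fix $x_*\in\mathbb S^{n-2}$, a path in $S$ from $-7$ to $z(x_*)$, and a path in $E$ from $0$ to $\zeta(x_*)$. For $x\in K_i$, prolong these two paths by the images of a path from $x_*$ to $x$. We get a class $e_x\in\pi_1(E,0)$, and a path $\gamma_x$ in $S$ that we continue inside $D_i$ to its center. Put
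$$\lambda_f(x)=e_x[f\circ\gamma_x]^{-1},\qquad\lambda_g(x)=e_x[g\circ\gamma_x]^{-1}.$$
These labels are well defined because $\mathbb S^{n-2}$ is simply connected.

Identify the universal cover of $E$ with $\mathbb R^2$, preserving orientation. The two fixed paths determine lifts $\tilde\zeta$ of $\zeta$ and $\tilde f$ of $f\circ z$. For a deck transformation $\lambda$, the zeros of
$$(\tilde\zeta-\lambda\tilde f,\ y):\mathbb S^{n-2}\to\mathbb R^{n-2}$$
are the points $x\in K$ with $\lambda_f(x)=\lambda$. Their local degrees are $\varepsilon(x)$, since $\tilde f$ is constant near them. The local degrees of a map from $\mathbb S^{n-2}$ to $\mathbb R^{n-2}$ sum to zero. The same argument applies to $g$, so for every $\lambda$,
$$\sum_{\lambda_f(x)=\lambda}\varepsilon(x)=0=\sum_{\lambda_g(x)=\lambda}\varepsilon(x). \tag{8}$$

**Step 3 (compare the labels).** Let $\rho:\pi_1(E,0)=F*F\to\hat G$ be given on both factors by $F\to G\to\hat G$, with $\hat G$ from Lemma 3. For $x\in K_1$, the path $\gamma_x$ is a loop, and (6) gives $\rho\lambda_g(x)=\rho\lambda_f(x)$. For $x\in K_0$, it is homotopic to a loop followed by $\gamma_0$. Since $w$ maps to the central element $c$, we get $\rho\lambda_g(x)=c\,\rho\lambda_f(x)$.

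Using coset representatives, choose a function $\tau:\hat G\to\langle c\rangle$ with $\tau(cu)=c\,\tau(u)$. By (8),
$$\prod_{x\in K}\tau(\rho\lambda_f(x))^{\varepsilon(x)}=1=\prod_{x\in K}\tau(\rho\lambda_g(x))^{\varepsilon(x)}.$$
Dividing the two products gives $c^\nu=1$, so $\nu\ne\pm1$. In particular $\iota(U)$ contains no meridian, and $X_w$ is not capturable. ∎

### C. The boundary of decidability

We can now state the main theorem.

**Theorem 5 (Dimension threshold).** *Fix integers $n\ge4$ and $d\ge0$ with $(n,d)\ne(6,3)$. Capturability of compact semialgebraic subsets of $\mathbb R^n$ of dimension at most $d$ is decidable if and only if $2d<n$.*

*Proof.* Let $2d<n$, and replace $X$ by $X\cup\mathcal P$, which still has dimension less than $n/2$. By Theorem 2, we need only decide whether $X$ retracts onto $\mathcal P$. Maps to a circle are classified by $H^1(\,\cdot\,;\mathbb Z)$. By homotopy extension, a retraction therefore exists exactly when $H^1(X;\mathbb Z)\to H^1(\mathcal P;\mathbb Z)$ is onto. This can be checked on a triangulation (F1).

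Let $2d\ge n$. If $n\ge7$, use Theorem 3. In the remaining cases $d\ge n-2$, and Theorem 4 applies. ∎

## VI. Enclosing hypersurfaces and convergence time

Let $\mathcal Q$ be the set of integer polynomials $q$ in $n$ variables such that $\{q\le0\}$ is compact, $q<0$ on $\mathcal P$, and $0$ is a regular value of $q$. Then $\Sigma_q=\{q=0\}$ is a smooth compact hypersurface enclosing $\mathcal P$.

If $\Sigma_q$ is capturable, cutting off a capturing field gives a globally Lipschitz admissible field that carries $\Sigma_q$ into $\mathcal N$ at some time $T$. If $L$ is its Lipschitz constant, the product $LT$ is unchanged by rescaling time.

**Theorem 6 (Non-computable convergence time).** *Let $n\ge4$.*

*(a) No algorithm decides, given $q\in\mathcal Q$, whether $\Sigma_q$ is capturable.*

*(b) For every computable function $\beta:\mathcal Q\to\mathbb N$ there is $q\in\mathcal Q$ such that $\Sigma_q$ is capturable, and $LT>\beta(q)$ for every $L$-Lipschitz admissible field and every $T\geq0$ with $\Psi^T(\Sigma_q)\subseteq\mathcal N$.*

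*Proof.* **Step 1 (thicken $X_w$).** By F2, $X_w$ is the zero set of a $C^2$ semialgebraic function. Squaring it and adding $\max(\|x\|^2-R^2,0)^3$, with $R$ large, gives a proper such function $h\ge0$. By F1, $h$ can be taken definable over $\mathbb Q$ and found by enumerating formulas. We can likewise find a rational $\epsilon>0$ such that $h$ has no critical value in $(0,\epsilon]$.

There is $q\in\mathcal Q$ with
$$X_w\subseteq\{q<0\},\qquad\{q\le0\}\subseteq\{h<\epsilon\}.$$
To see this, take an integer $R$ so that $\{h\le\epsilon\}$ lies in the ball of radius $R/2$. Approximate $h-\epsilon/2$ by a rational polynomial on the ball of radius $2R$. Add a high power of $\|x\|^2/R^2$ and a small rational constant that makes $0$ a regular value, and clear denominators. By F1, such a polynomial $q=q_w$ can be found by enumeration.

**Step 2 (prove (a)).** The component of $\mathbb S^n\setminus(\Sigma_q\cup\mathcal P)$ containing $\infty$ misses $X_w$. So if $\Sigma_q$ is capturable, then $X_w$ is capturable by Theorem 1(b).

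Conversely, let $\Phi$ satisfy Theorem 1(c) for $X_w$. For some small $\epsilon'>0$, it also moves $\{h\le\epsilon'\}$ off $\Lambda$. Take a smooth compactly supported field that vanishes near $X_w$ and strictly decreases $h$ on $\{\epsilon'\le h\le\epsilon\}$. Its flow fixes $\mathcal P$ and eventually carries $\Sigma_q$ into $\{h\le\epsilon'\}$. Composing with $\Phi$ shows that $\Sigma_q$ is capturable.

Thus $\Sigma_{q_w}$ is capturable exactly when $w=1$, which proves (a).

**Step 3 (a time bound gives a bounded homotopy).** Suppose (b) fails for $\beta$. Given $w$, compute $q=q_w$ and $b=\beta(q)$. Also compute a positive rational $\delta$ smaller than the distance from $X_w$ to $\{q\ge0\}$. Let
$$\mu=\{x:\ x_2=0,\ \|x-(1,0,\dots,0)\|=1\}.$$
This is a meridian, and each of its points is at distance $1$ from $\mathcal P$.

If $w=1$, some admissible field $\chi$ has $\Psi^T(\Sigma_q)\subseteq\mathcal N$ and $LT\le b$. Its values at antipodal points of $\mathcal P$ have opposite directions, so $\|\chi\|\le2L$ on $\mathcal P$. Therefore $\|T\chi(x)\|\le b(3+\|x\|)$ everywhere.

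Put $H(x,s)=\Psi^{-sT}(x)$. By Gronwall's inequality, $H$ is Lipschitz on $[-2,2]^n\times[0,1]$ with a constant computable from $b$. The same inequality gives $\operatorname{dist}(H(x,s),\mathcal P)\ge e^{-b}$ for $x\in\mu$.

The set $\Psi^{-T}(\mathbb R^n\setminus\mathcal N)$ is connected and unbounded, and misses $\Sigma_q$. It thus lies in $\{q>0\}$, so $\operatorname{dist}(H(x,1),X_w)\ge\delta$ for $x\in\mu$.

**Step 4 (form a contradiction).** Bernstein polynomials approximate $H$ within $\frac12\min(e^{-b},\delta)$, with a degree bound $D$ computable from $b$ and $\delta$. Hence $w=1$ implies the following statement:

> There is a real polynomial map $\hat H$ of degree at most $D$ such that, for all $x\in\mu$ and $s\in[0,1]$, we have $\|\hat H(x,0)-x\|<1$, $\hat H(x,s)\notin\mathcal P$ and $\hat H(x,1)\notin X_w$.

Conversely, if the statement holds, then $\hat H(\cdot,1)|_\mu$ misses $X_w$ and is homotopic to the inclusion of $\mu$ in $\mathbb R^n\setminus\mathcal P$. It has linking number $\pm1$ with $\mathcal P$, so $w=1$ by Theorem 4(b).

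The statement is a first-order sentence computable from $w$. By F1 we could decide whether $w=1$, contradicting Lemma 3. ∎

## VII. Conclusions and future work

We have characterized the compact sets of initial conditions that can be guided to a circle in $\mathbb R^n$, $n\ge3$. For $n\ge4$, the obstruction on enclosing spheres in [1] cannot be completed to an algorithmic test, and no computable bound on the normalized convergence time holds for all capturable algebraic hypersurfaces. For semialgebraic sets of dimension less than $n/2$, first cohomology decides the question. From dimension $n/2$ on, it is undecidable, with the possible exception of three-dimensional sets in $\mathbb R^6$.

Two cases are not settled here. For three-dimensional sets in $\mathbb R^6$, Example 1 shows that the retraction test fails, but we do not know whether another test exists. In $\mathbb R^3$, Theorem 1 reduces the question to whether a given region contains a meridian of the path. Its decidability is left for future work.

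## References

[1] W. Yao, B. Lin, B. D. O. Anderson, and M. Cao, "Topological analysis of vector-field guided path following on manifolds," arXiv:2202.03343, 2022.

[2] V. M. Gonçalves, L. C. A. Pimenta, C. A. Maia, B. C. O. Dutra, and G. A. S. Pereira, "Vector fields for robot navigation along time-varying curves in $n$-dimensions," *IEEE Trans. Robot.*, vol. 26, 2010.

[3] Y. A. Kapitanyuk, A. V. Proskurnikov, and M. Cao, "A guiding vector-field algorithm for path-following control of nonholonomic mobile robots," *IEEE Trans. Control Syst. Technol.*, vol. 26, 2018.

[4] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, 1967.

[5] W. Yao, B. Lin, B. D. O. Anderson, and M. Cao, "The domain of attraction of the desired path in vector-field-guided path following," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] M. Anikushin, "On the Bendixson criterion for attractors of dynamical systems in metric spaces," arXiv:2611.10918, 2026.

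[7] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[8] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[9] A. Nabutovsky and S. Weinberger, "Algorithmic unsolvability of the triviality problem for multidimensional knots," *Comment. Math. Helv.*, vol. 71, 1996.

[10] C. McA. Gordon, "The unknotting problem for surfaces in the 4-sphere," arXiv:2610.36331, 2026.

[11] M. W. Hirsch and E. C. Zeeman, "Engulfing," *Bull. Amer. Math. Soc.*, vol. 72, 1966.

[12] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, "Extendability of continuous maps is undecidable," *Discrete Comput. Geom.*, vol. 51, 2014.

[13] R. Dong, "Linear equations with monomial constraints and decision problems in abelian-by-cyclic groups," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2025.

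[14] K. A. Mihailova, "The occurrence problem for direct products of groups," *Dokl. Akad. Nauk SSSR*, vol. 119, 1958.

[15] A. Nabutovsky, "Nonrecursive functions in real algebraic geometry," *Bull. Amer. Math. Soc.*, vol. 20, 1989.

[16] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[17] C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[20] Y. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[21] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.
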